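\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\E}{E}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}

\title{Optimal Kullback--Leibler Bounds for Subset Selection\\ in Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subset selection in a linear mixed model chooses, from $p$ candidates, $s$ predictors that carry fixed or random effects. Thompson, Wand and Wang bounded the Kullback--Leibler divergence of the $\ell_0$ constrained maximum likelihood estimator, but their bound grows at least linearly with the sample size. We prove a bound for the same estimator that involves the design and the true parameters only through the leading eigenvalues of the true covariance matrix. It needs no design condition and no box constraints. Under the original assumptions, with random effect variances at most $\bar\gamma$, it gives a risk of order $s\log(ep/s)+s\bar\gamma$. We show that this is the minimax rate among sparse estimators, over worst-case designs, once $p/s$ exceeds a multiple of $\sqrt{1+\bar\gamma}$. For bounded clusters, predictors and total random effect variance, the bound is $s\log(ep/s)$, as in sparse linear regression. When enough clusters have comparable designs, this last rate holds uniformly over all values of the variances. We also treat the penalized estimator and an estimated noise variance.
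\end{abstract}

\section{Introduction}

A linear mixed model (LMM) lets regression coefficients vary between clusters of observations. With responses $y_i\in\R^{n_i}$ and predictors $X_i\in\R^{n_i\times p}$, the version studied here is
\begin{equation}\label{eq:lmm}
y_i=X_i(\beta+u_i)+\varepsilon_i,\qquad i=1,\dots,m,
\end{equation}
where $u_i\sim\N(0,\sigma^2\diag(\gamma))$ and $\varepsilon_i\sim\N(0,\sigma^2I)$ are independent. Predictor $k$ has a fixed effect if $\beta_k\ne0$ and a random effect if $\gamma_k\neq0$. \citet{TWW} select both kinds of effect by $\ell_0$ regularized maximum likelihood, with algorithms that handle thousands of predictors. Their statistical guarantee (their Theorem~2) bounds the Kullback--Leibler (KL) divergence of the fitted law of the whole sample from the true law. With its Lipschitz constants written out, that bound is at least proportional to $n=\sum_in_i$. It therefore does not show that the error per observation tends to zero.

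Much more is known without random effects. There, best subset selection with $s$ predictors has divergence of order $s\log(ep/s)$ for every design, and this order is optimal \citep{RWY}. For LMMs, the closest result is due to \citet{SBG}. Their $\ell_1$ penalized estimator has divergence of order $s\log^4(m)\log(p\vee m)$, given prespecified random effects, a fixed cluster size, a bounded parameter space and a restricted eigenvalue condition. Table~\ref{tab:bounds} sets the LMM guarantees beside ours.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcll}
\toprule
&\shortstack{Selects\\random effects}&Main condition&Order of KL bound\\
\midrule
\citet{SBG}&no&restricted eigenvalue&$s\log^4(m)\log(p\vee m)$\\
\citet{TWW}&yes&$|\beta_k|\le\bar\beta$, $\gamma_k\le\bar\gamma$&$\ge ns^2(\bar\beta+\bar\gamma)(1+s\bar\gamma)^2$\\
Theorem~\ref{thm:main}&yes&$\gamma_k\le\bar\gamma$&$s\log(ep/s)+s\bar\gamma$\\
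Theorem~\ref{thm:main}&yes&bounded true covariance&$s\log(ep/s)$\\
Theorem~\ref{thm:clusters}&yes&comparable clusters&$s\log(ep/s)$\\
\bottomrule
\end{tabular}
\caption{Bounds on the divergence for the whole sample. Rows involving $\bar\gamma$ assume predictors of unit norm.}
\label{tab:bounds}
\end{table}

Other related work has different targets. \citet{FL}, \citet{YLS} and \citet{CWY} study selection, estimation or inference for the parameters of an LMM, using proxy covariances or moment equations. \citet{JG} obtain asymptotic posterior contraction in R\'enyi divergence, a weaker loss, with the covariance as a nuisance parameter. \citet{DE} give finite-sample bounds for two variance components, and \citet{Gendre} bounds the KL risk in heteroscedastic regression with a known bound on the variance ratio. The general finite-sample likelihood theory of \citet{Spokoiny} rests on regularity and identifiability conditions, which an arbitrary design need not satisfy.

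We make three contributions. First, we bound the divergence of the $\ell_0$ estimator for every design, with no factor of $n$ or $\log n$. Second, we give a condition on the design alone under which the rate is $s\log(ep/s)$, however large the random effects are. Third, we show that without such a condition every sparse estimator must pay for large random effects. Under the assumptions of \citet{TWW}, the upper and lower bounds match when $p/s$ is large enough.

Section~\ref{sec:guarantee} states the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:ext} covers penalization and an unknown noise variance. Section~\ref{sec:end} concludes, and the appendices contain the proofs.

\section{Statistical Guarantee}\label{sec:guarantee}

\subsection{Setup}

Stack the clusters into $y\in\R^n$ and a deterministic matrix $X\in\R^{n\times p}$. Let $V(\gamma)$ be block diagonal with blocks $I+X_i\diag(\gamma)X_i^\top$. For $1\le s\le p$, put
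\[
\Theta(s)=\{(\beta,\gamma)\in\R^p\times\R_+^p:\|\beta\|_0\le s,\ \Supp(\gamma)\subseteq\Supp(\beta)\}.
\]
The data follow \eqref{eq:lmm} with parameter $(\beta^0,\gamma^0)\in\Theta(s)$, so that $y\sim\N(X\beta^0,\sigma^2V_0)$ with $V_0=V(\gamma^0)$. For a candidate noise variance $\tau^2$, define
\begin{align*}
l(\beta,\gamma,\tau^2)&=\log\det\{\tau^2V(\gamma)\}+\tau^{-2}(y-X\beta)^\top V(\gamma)^{-1}(y-X\beta),\\
\KL(\beta,\gamma,\tau^2)&=\KL\bigl[\N(X\beta^0,\sigma^2V_0)\,\|\,\N(X\beta,\tau^2V(\gamma))\bigr].
\end{align*}
We omit the third argument when $\tau^2=\sigma^2$. As in the theorem of \citet{TWW}, $\sigma^2$ is known until Section~\ref{sec:ext}. Their estimator minimizes $l(\beta,\gamma)$ over
\[
\mathcal C(s)=\{(\beta,\gamma)\in\Theta(s):\|\beta\|_\infty\le\bar\beta,\ \|\gamma\|_\infty\le\bar\gamma\},
\]
a set assumed to contain the truth. We use only the consequence
\begin{equation}\label{eq:est}
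(\hat\beta,\hat\gamma)\in\Theta(s),\qquad l(\hat\beta,\hat\gamma)\le l(\beta^0,\gamma^0),
\end{equation}
so the box constraints may be kept or dropped.

Throughout, $c$ and $C$ are positive universal constants that may change between appearances, and $a\lesssim b$ means $a\le Cb$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\preceq$ the semidefinite order. The matrix $A_+$ is obtained from a symmetric $A$ by setting its negative eigenvalues to zero.

\subsection{Result}

\begin{theorem}\label{thm:main}
Let $X$ be arbitrary and $\delta\in(0,1]$. With probability at least $1-\delta$, every $(\hat\beta,\hat\gamma)$ satisfying \eqref{eq:est} obeys
\begin{equation}\label{eq:main}
\KL(\hat\beta,\hat\gamma)\lesssim\min_{\kappa\ge1}\Bigl\{\kappa s\log\frac{ep\kappa}{s}+\tr(V_0-\kappa I)_+\Bigr\}+\|V_0\|\log\frac1\delta.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

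Variance up to the level $\kappa$ multiplies the cost of selection, while variance above that level is paid for once. The two extreme choices of $\kappa$ are both useful.

Suppose first, as \citet{TWW} do, that the columns of $X$ have unit norm and $\|\gamma^0\|_\infty\le\bar\gamma$. Then $\tr(V_0-I)=\|\gamma^0\|_1\le s\bar\gamma$, and $\kappa=1$ gives
\begin{equation}\label{eq:box}
\KL(\hat\beta,\hat\gamma)\lesssim s\log\frac{ep}s+(1+s\bar\gamma)\log\frac e\delta.
\end{equation}
The Lipschitz constant $L(\delta)$ in their theorem is at least $\sqrt{2s}(1+s\bar\gamma)n$, so their right-hand side is at least
\[
(1+s\bar\gamma)\Bigl(s\log\frac ps+\log\frac1\delta\Bigr)+ns^2(\bar\beta+\bar\gamma)(1+s\bar\gamma)^2.
\]
For $p\ge2s$, the first of these two terms alone dominates \eqref{eq:box} up to a constant.

The choice $\kappa=\|V_0\|$ gives
\begin{equation}\label{eq:spec}
\KL(\hat\beta,\hat\gamma)\lesssim\|V_0\|\Bigl(s\log\frac{ep\|V_0\|}s+\log\frac1\delta\Bigr).
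\end{equation}
This is the relevant form when there are many small clusters, because rescaling the columns to unit norm then makes $\bar\gamma$ of order $n$ but leaves $V_0$ unchanged. If the entries of $X$ lie in $[-1,1]$ on their original scale, then $\|V_0\|\le1+\|\gamma^0\|_1\max_in_i$. Bounded cluster sizes and bounded $\|\gamma^0\|_1$ thus give a divergence per observation of order $s\log(ep/s)/n$, whatever the collinearity of the predictors.

Exact optimization is not required. If the inequality in \eqref{eq:est} holds only up to an error $\xi\ge0$, the proof gives the same bound for any fixed $\kappa$, with $\kappa\xi$ added.

The proof uses two classical devices: the exponential moment identity for the Bhattacharyya divergence \citep{BC,Zhang} and peeling \citep{vdG}. The difficulty is that a grid on the variances costs a logarithm of $n$ or $\bar\gamma$ per predictor. We avoid this cost by enclosing each competing covariance between two matrices from a short list, which agree up to a constant factor outside a subspace of dimension $O(s)$. The large eigenvalues of $V_0$ are handled by conditioning on the part of the noise that they generate.

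\subsection{Comparable Clusters}

Dependence on $V_0$ arises when a fit can badly understate the variance in a few clusters while remaining accurate in the rest. The following quantity measures how far the design prevents this. Write $X_{iS}$ for the columns of $X_i$ indexed by $S$. For $K\ge1$, let
\[
m_K=\min_{1\le i\le m}\ \min_{|S|\le2s}\ \#\{j:X_{iS}^\top X_{iS}\preceq KX_{jS}^\top X_{jS}\}.
\]
Define $m_K^+\le m_K$ in the same way, counting only clusters $j$ with $n_j>2s$. Finally, set
\[
r=s\log(ep/s)+\log(e/\delta).
\]

\begin{theorem}\label{thm:clusters}
Suppose $m_K\ge CK^2r$ for some $K\ge1$, with $C$ sufficiently large. For every $(\beta^0,\gamma^0)\in\Theta(s)$, with probability at least $1-\delta$, every $(\hat\beta,\hat\gamma)$ satisfying \eqref{eq:est} obeys
\[
\KL(\hat\beta,\hat\gamma)\lesssim s\log\frac{ep}s+\log\frac e\delta.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:clusters}.\end{proof}

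Neither the condition nor the conclusion involves the true parameters, and $K$ does not enter the bound. A balanced design, $X_1=\dots=X_m$, has $m_1=m$ even if it is singular, so $m\ge Cr$ suffices. Random designs with unequal cluster sizes are also covered.

\begin{proposition}\label{prop:gauss}
Let the rows of $X$ be independent $\N(0,\Psi)$ vectors, with $\Psi$ arbitrary. Suppose that $m'\ge Cr$ clusters have size at least $n'\ge8s$, with $C$ sufficiently large. With probability at least $1-\delta$, we have $m_K^+\ge m'/10$ for $K=C(\max_in_i+r+\log m)/n'$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

\section{Optimality}\label{sec:lower}

Call an estimator \emph{sparse} if it takes values in $\Theta(s)$. It may depend on $X$, $\sigma^2$ and any bounds on the parameters.

\begin{theorem}\label{thm:lower}
Let $s\ge4$, and let $C$ be sufficiently large. The infima below are over sparse estimators, and the suprema are over the true parameter.
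\begin{enumerate}
\item[(a)] If $p\ge Cs\sqrt{1+\bar\gamma}$ and $\bar\beta\ge C\sigma\sqrt{\bar\gamma+\log(p/s)}$, there is a design with columns of unit norm for which
\[
\inf\sup_{\mathcal C(s)}\E\KL(\hat\beta,\hat\gamma)\gtrsim s\log\frac{ep}s+s\bar\gamma.
\]
\item[(b)] If $\kappa\ge2$ and $p\ge Cs\sqrt\kappa$, there is a design for which
\[
\inf\sup_{\Theta(s):\,\|V_0\|\le\kappa}\E\KL(\hat\beta,\hat\gamma)\gtrsim\frac{\kappa}{\log\kappa}\,s\log\frac{ep}s.
\]
\item[(c)] If $p\ge Cs$, then for every $m$ there is a balanced design with $m$ clusters for which $\inf\sup_{\Theta(s)}\E\KL(\hat\beta,\hat\gamma)\gtrsim s\log(ep/s)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Integrating \eqref{eq:box} over $\delta$ gives $\E\KL(\hat\beta,\hat\gamma)\lesssim s\log(ep/s)+s\bar\gamma$. In the range of part (a), this is therefore the minimax rate over worst-case designs, and the $\ell_0$ estimator attains it. Part (b) shows that the multiplier $\|V_0\|$ in \eqref{eq:spec} is needed, up to its logarithm. Part (c) is a version of the familiar sparse regression bound \citep{RWY}, included to confirm the rate in Theorem~\ref{thm:clusters}.

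The dependence on $\delta$ in \eqref{eq:box} is also sharp for the estimator without box constraints. Take $n=1$, $p=s$, all predictors equal to one and all $\gamma_k^0=\bar\gamma$. The fit has $X\hat\beta=y$ and $\hat\gamma=0$, so its divergence is at least $(1+s\bar\gamma)/2$ times a $\chi_1^2$ variable.

\section{Extensions}\label{sec:ext}

The algorithms of \citet{TWW} use a penalty in place of the constraint and profile out the noise variance. Their statistical theorem covers neither feature. We treat the two separately.

\subsection{Penalized Estimator}

For $\lambda>0$ and $\alpha\in(0,1]$, let $f(\beta,\gamma)=l(\beta,\gamma)+\lambda\alpha\|\beta\|_0+\lambda(1-\alpha)\|\gamma\|_0$.

\begin{theorem}\label{thm:pen}
Let $\kappa\ge1$ and $\lambda\alpha\ge C\log(ep\kappa)$, with $C$ sufficiently large. With probability at least $1-\delta$, every $(\hat\beta,\hat\gamma)\in\Theta(p)$ with $f(\hat\beta,\hat\gamma)\le f(\beta^0,\gamma^0)$ obeys
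\[
\KL(\hat\beta,\hat\gamma)\lesssim\kappa\lambda s+\tr(V_0-\kappa I)_++\|V_0\|\log(1/\delta).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For fixed $\alpha$, the smallest permitted $\lambda$ recovers the bound of Theorem~\ref{thm:main} at level $\kappa$ without knowledge of $s$, with $p$ in place of $p/s$.

\subsection{Unknown Noise Variance}

Minimizing the profiled criterion is equivalent to minimizing $l(\beta,\gamma,\tau^2)$ jointly.

\begin{theorem}\label{thm:profile}
Let $C$ be sufficiently large. With probability at least $1-\delta$, the following hold for all $(\hat\beta,\hat\gamma)\in\Theta(s)$ and $\hat\sigma^2>0$ with $l(\hat\beta,\hat\gamma,\hat\sigma^2)\le l(\beta^0,\gamma^0,\sigma^2)$.
\begin{enumerate}
\item[(a)] If $m_K^+\ge CK^2r$ for some $K\ge1$, then $\KL(\hat\beta,\hat\gamma,\hat\sigma^2)\lesssim r$.
\item[(b)] If $\sum_i(n_i-s)_+\ge C(r+s\log\|V_0\|)$, then $\KL(\hat\beta,\hat\gamma,\hat\sigma^2)\lesssim\|V_0\|(r+s\log\|V_0\|)$.
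\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:clusters}.\end{proof}

\section{Concluding Remarks}\label{sec:end}

Selecting random effects along with fixed effects costs only a constant factor in KL divergence, provided that the true covariance is bounded or enough clusters are comparable. For other designs there can be a further cost, which no sparse estimator avoids. Our results apply to any point whose objective value is no worse than that of the truth, and we do not prove that coordinate descent finds such a point. We also leave open the factor $\log\kappa$ between \eqref{eq:spec} and Theorem~\ref{thm:lower}(b), and the minimax rate when $p/s$ is much smaller than $\sqrt{\bar\gamma}$.

\appendix

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:pen}}\label{app:main}

\subsection{Preliminary Lemmas}

We use two standard facts. A ball of radius $\rho$ in a $d$-dimensional normed space has an $\epsilon$-net of size at most $(1+2\rho/\epsilon)^d$. Also, by the Hanson--Wright inequality \citep{RV}, for $z\sim\N(0,I)$, symmetric $F$ and $x\ge1$,
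\begin{equation}\label{eq:hw}
\Pr\bigl[|z^\top Fz-\tr F|>C(\|F\|_F\sqrt x+\|F\|x)\bigr]\le e^{-x}.
\end{equation}
For $F\succeq0$, this gives $z^\top Fz\lesssim\tr F+\|F\|x$ with probability at least $1-e^{-x}$.

Write $\|v\|_A^2=v^\top Av$, and let $\|A\|_{(d)}$ be the sum of the $d$ largest singular values of $A$, which is a norm. The Bhattacharyya divergence $B(P,Q)=-\log\int\sqrt{dP\,dQ}$ is invariant under invertible maps and cannot increase under marginalization. Gaussian integration gives
\begin{equation}\label{eq:bh}
B\bigl(\N(0,I),\N(\mu,\Sigma)\bigr)=\tfrac14\mu^\top(I+\Sigma)^{-1}\mu+H(\Sigma),\qquad H(\Sigma)=\sum_jh(\omega_j),
\end{equation}
where $\omega_j$ are the eigenvalues of $\Sigma$ and $h(\omega)=\frac14\log\{(1+\omega)^2/(4\omega)\}$. Note that
\begin{equation}\label{eq:h}
h(\omega)\ge\frac14\Bigl(\frac{\omega-1}{\omega+1}\Bigr)^2,\qquad h(e^u)=\tfrac12\log\cosh(u/2)\ge c\min(u^2,|u|).
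\end{equation}

The first lemma converts $B$ into KL divergence. The second builds the list of enclosing matrices. The remaining three bound the likelihood ratio over successively larger sets.

\begin{lemma}\label{lem:kl}
If $P=\N(\mu_0,\Sigma_0)$, $Q=\N(\mu,\Sigma)$ and $\Sigma\succeq\Sigma_0/\kappa$ with $\kappa\ge1$, then $\KL(P\|Q)\le4\kappa B(P,Q)$.
\end{lemma}
\begin{proof}
Assume $P=\N(0,I)$. Then $2\KL(P\|Q)=\mu^\top\Sigma^{-1}\mu+\sum_j(\omega_j^{-1}-1+\log\omega_j)$, and $\Sigma^{-1}\preceq2\kappa(I+\Sigma)^{-1}$. The functions $\omega^{-1}-1+\log\omega$ and $h(\omega)$ both have minimum zero at $\omega=1$. The ratio of their derivatives is $4(1+\omega)/\omega$, which is at most $8\kappa$ for $\omega\ge1/\kappa$. Now compare with \eqref{eq:bh}.
\end{proof}

Fix nonzero positive semidefinite $n\times n$ matrices $G_1,\dots,G_d$. For $a\in\R_+^d$, write $A(a)=\sum_ka_kG_k$. Put $C_0=135$.

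\begin{lemma}\label{lem:cover}
Let $R\ge d$ and $\mathcal A=\{a\in\R_+^d:A(a)\succ0,\ H(A(a))\le R\}$. There is a list of at most $\exp\{Cd\log(eR/d)\}$ pairs of positive definite matrices $(M,\bar M)$ such that every $a\in\mathcal A$ has a pair with
\[
M\preceq I+A(a)\preceq\bar M,\qquad\|M^{-1/2}\bar MM^{-1/2}\|_{(d)}\le C_0d.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: choose the influential coordinates.} For $a\in\mathcal A$, let the columns of $U$ be an orthonormal basis for the eigenspaces of $A(a)$ with eigenvalues above $2$. Define
\[
F_a(b)=\log\det\{I+U^\top A(b)U\},\qquad b\in\R_+^d,
\]
with $F_a=0$ if there are no such eigenvalues. Since $\log(1+\omega)\le Ch(\omega)$ for $\omega>2$, the matrix $U$ has at most $CR$ columns. The same inequality and eigenvalue interlacing give
\begin{equation}\label{eq:F}
F_a(a')\le CR\qquad\text{for all }a,a'\in\mathcal A.
\end{equation}
Let $a_T$ equal $a$ on $T$ and zero elsewhere. Choose $T=T(a)\subseteq\{1,\dots,d\}$ to maximize $F_a(a_T)-|T|$. Set $J=I+U^\top A(a_T)U$ and $W_k=a_kJ^{-1/2}U^\top G_kUJ^{-1/2}$. Comparing $T$ with $T\cup\{k\}$ for $k\notin T$ gives $1+\tr W_k\le\det(I+W_k)\le e$. For $k\in T$ we have $0\preceq W_k\preceq I$, and comparing with $T\setminus\{k\}$ gives $1-\tr W_k\le\det(I-W_k)\le1/e$. Thus
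\begin{equation}\label{eq:W}
\tr W_k\le2\quad(k\notin T),\qquad\tr W_k\ge1/2\quad(k\in T).
\end{equation}
In particular, $a_k>0$ on $T$.

\emph{Step 2: construct $M$.} By the Cauchy--Binet formula, $\exp F_a(b)$ is a polynomial in $b$ with nonnegative coefficients. Hence $F_a(b_T)$ is convex in $(\log b_k)_{k\in T}$. Its partial derivatives in these variables at $b=a$ are $\tr W_k$. Let $a'\in\mathcal A$ have $T(a')=T$, and let $a\vee a'$ be the coordinatewise maximum. Convexity and \eqref{eq:W} give
\[
\frac12\sum_{k\in T}\Bigl(\log\frac{a_k'}{a_k}\Bigr)_+\le F_a((a\vee a')_T)-F_a(a_T)\le F_a(a_T+a')-F_a(a_T)\le F_a(a').
\]
The last step uses $\det(I+Y+Z)\le\det(I+Y)\det(I+Z)$ for $Y,Z\succeq0$. Apply \eqref{eq:F} and then exchange $a$ and $a'$ to obtain $\sum_{k\in T}|\log a_k-\log a_k'|\le CR$.

For a given $T$, the integer vectors $(\lfloor\log a_k\rfloor)_{k\in T}$ therefore lie in one $\ell_1$ ball of integer radius $\rho\le CR$. There are at most $2^d\binom{\rho+d}{d}\le(CR/d)^d$ of them. Define
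\[
M=I+\sum_{k\in T}e^{\lfloor\log a_k\rfloor}G_k.
\]
Allowing for the $2^d$ sets $T$, this matrix takes at most $(CR/d)^d$ values. It satisfies $I\preceq M\preceq I+A(a_T)\preceq3M$.

\emph{Step 3: control the other coordinates.} Let $\Pi=UU^\top$. If $0\preceq Z\preceq A(a)$, then $(I-\Pi)Z(I-\Pi)\preceq2I$. The triangle inequality for $\|\cdot\|_Z$ then gives
\[
\Pi Z\Pi\preceq2Z+4I,\qquad Z\preceq2\Pi Z\Pi+4I.
\]
The first inequality yields $I+\Pi A(a_T)\Pi\preceq15M$, so $M^{-1}\preceq15(I-\Pi+UJ^{-1}U^\top)$. By \eqref{eq:W},
\[
\tr\{M^{-1}\Pi A(a_{T^c})\Pi\}\le15\sum_{k\notin T}\tr W_k\le30d.
\]
The second yields $A(a)\preceq7M+2\Pi A(a_{T^c})\Pi$. Consequently $a$ belongs to
\[
\mathcal D_M=\{b\in\R_+^d:\|M^{-1/2}A(b)M^{-1/2}\|_{(d)}\le67d\}.
\]

\emph{Step 4: construct $\bar M$.} The set $\mathcal D_M$ is compact and convex and contains vectors with all coordinates positive. Let $b^*$ maximize $\prod_kb_k$ on it, as in the bargaining solution of \citet{Nash}. First-order optimality gives $\sum_ka_k/b_k^*\le d$. Put $\bar a_k=b_k^*\lceil a_k/b_k^*\rceil$ and $\bar M=I+A(\bar a)$. The nonnegative integers $\lceil a_k/b_k^*\rceil$ sum to at most $2d$, so there are at most $\binom{3d}d\le8^d$ choices of $\bar M$ for each $M$. Finally, $a\le\bar a\le a+b^*$. Hence $I+A(a)\preceq\bar M$ and $\|M^{-1/2}\bar MM^{-1/2}\|_{(d)}\le d+67d+67d$.
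\end{proof}

For an observation $z$, write $\ell(\mu,\Sigma)=\log\det\Sigma+(z-\mu)^\top\Sigma^{-1}(z-\mu)$.

\begin{lemma}\label{lem:regular}
Let $z\sim\N(0,I)$, $M\succ0$, $R\ge d$ and $\kappa,t\ge1$. Let $\mathcal K$ be a subset of a linear space $\mathcal E$ of symmetric matrices with $\dim\mathcal E\le d$. Suppose every $\Sigma\in\mathcal K$ satisfies
\[
\Sigma\succeq I/\kappa,\qquad H(\Sigma)\le R,\qquad M\preceq I+\Sigma\preceq C_0M.
\]
With probability at least $1-e^{-t}$, for all $\Sigma\in\mathcal K$,
\[
\ell(0,\Sigma)-\|z\|^2\ge4H(\Sigma)-C\{d\log(e\kappa R/d)+t\}.
\]
\end{lemma}
\begin{proof}
Consider the norm
\[
|E|=\max\bigl(\|M^{-1/2}EM^{-1/2}\|,\ R^{-1/2}\|M^{-1/2}EM^{-1/2}\|_F\bigr).
\]
By \eqref{eq:h}, $(I+\Sigma)^{-1/2}(\Sigma-I)(I+\Sigma)^{-1/2}$ has spectral norm at most $1$ and Frobenius norm at most $2\sqrt R$. Hence $|\Sigma-I|\le2C_0$ on $\mathcal K$. We can therefore partition $\mathcal K$ into at most $(C\kappa^2R/d)^d$ cells of diameter at most $d/(8\kappa^2R)$.

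In each cell, choose $\Sigma_*$ with $H(\Sigma_*)$ within $1$ of the supremum of $H$ on the cell. For $\Sigma$ in that cell, put
\[
E=\Sigma_*^{-1/2}(\Sigma-\Sigma_*)\Sigma_*^{-1/2},\qquad F=\Sigma_*^{-1/2}E\Sigma_*^{-1/2}.
\]
Since $M\preceq2\kappa\Sigma_*$, we have $\|E\|\le1/(4\kappa)$ and $\|E\|_F\le d/(4\kappa\sqrt R)$. It follows that $\|E\|_F^2\le d$, $\|F\|\le1$ and $\|F\|_F\le\sqrt d$. Also, \eqref{eq:h} gives $\|\Sigma_*^{-1}-I\|_F\le4\kappa\sqrt R$, so $|\tr F-\tr E|\le d$.

Use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, together with $z^\top\Sigma^{-1}z\ge2v^\top z-v^\top\Sigma v$ at $v=\Sigma_*^{-1}z$. This gives
\begin{equation}\label{eq:tangent}
\ell(0,\Sigma)\ge\ell(0,\Sigma_*)+\tr E-\|E\|_F^2-z^\top Fz\ge\ell(0,\Sigma_*)-2d-(z^\top Fz-\tr F).
\end{equation}

Let $x\ge1$. The last term of \eqref{eq:tangent} is linear in $F$, and $F$ lies in the unit ball of the norm $\max(\|F\|,\|F\|_F/\sqrt d)$ on the space $\Sigma_*^{-1}\mathcal E\Sigma_*^{-1}$. The supremum of its absolute value over this ball is at most twice the maximum over a $1/2$-net of size $5^d$. By \eqref{eq:hw}, it is at most $C(d+x)$ with probability at least $1-e^{-x}$.

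By the definition of $B$, we have $\E\exp[-\{\ell(0,\Sigma_*)-\|z\|^2\}/4]=e^{-H(\Sigma_*)}$. Markov's inequality gives $\ell(0,\Sigma_*)-\|z\|^2\ge4H(\Sigma_*)-4x$ with probability at least $1-e^{-x}$. A union bound over the cells, with $x=t+Cd\log(e\kappa R/d)$, finishes the proof.
\end{proof}

The next lemma lets the mean vary. The true distribution need not belong to the model.

\begin{lemma}\label{lem:core}
Let $z\sim P=\N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$. Let $\mathcal L\subseteq\R^n$ be a subspace of dimension at most $d$, and let $\kappa,t\ge1$. With probability at least $1-e^{-t}$,
\[
cB(P,\N(\mu,\Sigma))\le\ell(\mu,\Sigma)-\ell(\mu_0,\Sigma_0)+C\{d\log(e\kappa)+t\}
\]
for all $\mu\in\mathcal L$ and all $\Sigma=A(a)\succeq\Sigma_0/\kappa$ with $a\in\R_+^d$.
\end{lemma}
\begin{proof}
After an affine transformation, we may assume $P=\N(0,I)$ and $\dim\mathcal L\le d+1$. Write $B$ for the divergence in the statement and $b=\mu^\top(I+\Sigma)^{-1}\mu$, so that $B=b/4+H(\Sigma)$.

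Fix $R\ge d$, and consider first the parameters with $B\le R$ that Lemma~\ref{lem:cover} assigns to a given pair $(M,\bar M)$. Let $\mathcal U$ be spanned by eigenvectors of $M^{-1}\bar M$ for its $\min(d,n)$ largest eigenvalues. Then
\begin{equation}\label{eq:off}
\|v\|_{\bar M}^2\le C_0\|v\|_M^2\qquad\text{for all }v\perp M\mathcal U.
\end{equation}

\emph{Step 1: a finite set of directions detects the mean.} Put $\zeta=(I+\Sigma)^{-1}\mu$ and
\[
\psi(w)=2w^\top\mu-\|w\|_{I+\Sigma}^2=b-\|w-\zeta\|_{I+\Sigma}^2.
\]
Let $\mathcal W=\mathcal U+M^{-1}\mathcal L$, a space of dimension at most $3d$. Write $\zeta=\zeta_1+\zeta_2$, where $\zeta_1\in\mathcal W$ and $\zeta_2$ is orthogonal to $\mathcal W$ in the inner product defined by $M$. Both parts have $M$-norm at most $\|\zeta\|_M\le\sqrt b$. Since $\zeta_2^\top\mu=0$, we have $\zeta_1^\top\mu=b$. By \eqref{eq:off}, $\|\zeta_2\|_{I+\Sigma}^2\le C_0b$, so $\|\zeta_1\|_{I+\Sigma}^2\le C_1b$ with $C_1=(1+\sqrt{C_0})^2$. Thus $w^*=\zeta_1/C_1$ satisfies
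\[
\psi(w^*)\ge b/C_1,\qquad\|w^*\|_M\le\sqrt b\le2\sqrt R.
\]

Let $\mathcal N$ be a maximal subset of $\{w\in\mathcal W:\|w\|_M\le2\sqrt R\}$ that is $\epsilon$-separated in the $\bar M$-norm, where $\epsilon=d/\sqrt R$. The eigenvalues of the form $\bar M$ relative to $M$ on $\mathcal W$ sum to at most $3C_0d$, so their product is at most $e^{3C_0d}$. The $\bar M$-balls of radius $\epsilon/2$ about the points of $\mathcal N$ are disjoint and lie in the $M$-ball of radius $2\sqrt R+\epsilon/2$. Comparing volumes gives $|\mathcal N|\le e^{Cd}(1+4R/d)^{3d}$.

Choose $w\in\mathcal N$ with $\|w-w^*\|_{\bar M}\le\epsilon$. Since $\psi(w^*)\ge0$, we have $\|w^*-\zeta\|_{I+\Sigma}\le\sqrt b$. Therefore
\begin{equation}\label{eq:psi}
\psi(w)\ge\psi(w^*)-2\epsilon\sqrt b-\epsilon^2\ge b/C_1-5d.
\end{equation}
In total there are at most $\exp\{Cd\log(eR/d)\}$ triples $(M,\bar M,w)$, and the list of triples is deterministic.

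\emph{Step 2: shift the mean.} Fix a triple and $x\ge1$. With probability at least $1-e^{-x}$, we have $2w^\top z\le\|w\|^2+2x$. On this event, expanding the square gives
\begin{equation}\label{eq:shift}
\ell(\mu,\Sigma)=\ell(\mu-\Sigma w,\Sigma)-2w^\top(z-\mu)-w^\top\Sigma w\ge\ell(\mu-\Sigma w,\Sigma)+\psi(w)-2x.
\end{equation}

\emph{Step 3: project out a fixed subspace.} The shifted mean $\mu-\Sigma w$ lies in
\[
\mathcal F=\mathcal L+M\mathcal U+\operatorname{span}(G_1w,\dots,G_dw).
\]
This space depends only on the triple and has dimension at most $4d$. Let the columns of $O$ be an orthonormal basis of $\mathcal F^\perp$, and put $z_O=O^\top z$ and $\Sigma_O=O^\top\Sigma O$. If $\mathcal F=\R^n$, terms involving $z_O$ or $\Sigma_O$ are read as zero. Restricting the maximum in $u^\top\Sigma^{-1}u=\max_v(2v^\top u-v^\top\Sigma v)$ to $v\in\mathcal F^\perp$ shows that
\[
\ell(\mu-\Sigma w,\Sigma)\ge\log\det\Sigma+z_O^\top\Sigma_O^{-1}z_O.
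\]
The function $\log\omega-4h(\omega)=2\log\{2\omega/(1+\omega)\}$ is increasing, and it is at least $-2\log\kappa$ for $\omega\ge1/\kappa$. By interlacing,
\[
\log\det\Sigma-4H(\Sigma)\ge\log\det\Sigma_O-4H(\Sigma_O)-8d\log\kappa.
\]
The matrices $\Sigma_O$ satisfy the conditions of Lemma~\ref{lem:regular} with $O^\top MO$ in place of $M$, by \eqref{eq:off} and because $H(\Sigma_O)\le H(\Sigma)$. Moreover, $\|z\|^2-\|z_O\|^2$ is a $\chi^2$ variable with at most $4d$ degrees of freedom. Hence, with probability at least $1-2e^{-x}$, all parameters assigned to the triple satisfy
\begin{equation}\label{eq:proj}
\ell(\mu-\Sigma w,\Sigma)-\|z\|^2\ge4H(\Sigma)-C\{d\log(e\kappa R/d)+x\}.
\end{equation}

\emph{Step 4: peel.} Combine \eqref{eq:psi}, \eqref{eq:shift} and \eqref{eq:proj}, and take a union bound over triples with $x=t+Cd\log(eR/d)$. With probability at least $1-e^{-t}$,
\[
\ell(\mu,\Sigma)-\|z\|^2\ge cB-C\{d\log(e\kappa R/d)+t\}\qquad\text{whenever }B\le R.
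\]
Apply this for every integer $j\ge1$, with $R=2^jd$ and with $t+j$ in place of $t$. For a given parameter, the least $j$ with $B\le2^jd$ has $2^j\le2+2B/d$. The subtracted term is then at most $C\{d\log(e\kappa)+t+d\log(2+2B/d)\}$. Finally, $Cd\log(2+2B/d)\le cB/2+C'd$ for a universal $C'$.
\end{proof}

\begin{lemma}\label{lem:union}
Let $y\sim P=\N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$, and let $\kappa,t\ge1$. Write $l_P$ for $\ell(\mu_0,\Sigma_0)$ evaluated at $y$. With probability at least $1-e^{-t}$,
\[
cB\bigl(P,\N(X\beta,\tau^2V(\gamma))\bigr)\le l(\beta,\gamma,\tau^2)-l_P+C\{k\log(ep\kappa/k)+t\}
\]
for all $1\le k\le p$, $(\beta,\gamma)\in\Theta(k)$ and $\tau>0$ with $\tau^2V(\gamma)\succeq\Sigma_0/\kappa$.
\end{lemma}
\begin{proof}
Fix a set $S$ of $k$ predictors that contains the supports. The mean lies in the span of these $k$ columns. The covariance is a nonnegative combination of $I$ and the positive semidefinite matrices $V(e_j)-I$, $j\in S$, where $e_j$ is the $j$th coordinate vector. Apply Lemma~\ref{lem:core} with $d=k+1$, replacing any zero generator by $I$, and with $t+k+k\log(ep/k)$ in place of $t$. Sum the failure probabilities over the $\binom pk\le(ep/k)^k$ sets and then over $k$.
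\end{proof}

\subsection{Proof of Main Results}

By rescaling $y$ and $\beta$, assume $\sigma=1$. We may also assume $1\le\kappa\le\|V_0\|$, since beyond that range both bounds increase with $\kappa$ and the condition on $\lambda$ becomes stronger. Fix such a $\kappa$, and put
\[
t=\log(3/\delta),\qquad D=(V_0-\kappa I)_+,\qquad V'=V_0-D.
\]
Realize the data as $y=X\beta^0+g+\nu$, with independent $g\sim\N(0,D)$ and $\nu\sim\N(0,V')$. Let $P_0$ be the law of $y$. Its law given $g$ is $P_g=\N(X\beta^0+g,V')$. We use three events, each of probability at least $1-e^{-t}$.

The first is the event of Lemma~\ref{lem:union}, applied conditionally on $g$ with $P=P_g$. It covers every candidate $Q=\N(X\beta,V(\gamma))$, because $V(\gamma)\succeq I\succeq V'/\kappa$.

The second compares $P_g$ with $P_0$. Let $\phi_v$ be the $\N(0,v)$ density. In an eigendirection of $V_0$ with eigenvalue $\omega>\kappa$, the likelihood ratio has expectation
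\[
\iint\frac{\phi_\kappa(u-v)^2}{\phi_\omega(u)}\phi_{\omega-\kappa}(v)\,dv\,du=\frac1{2\sqrt{\pi\kappa}}\int\frac{\phi_{\omega-\kappa/2}(u)}{\phi_\omega(u)}\,du=\frac\omega\kappa
\]
under the joint law of $(g,y)$. The other directions contribute a factor of one. So $\E[(dP_g/dP_0)(y)]\le\exp(\tr D/\kappa)$, and Markov's inequality gives the event
\[
l(\beta^0,\gamma^0)-l_{P_g}\le2\tr D/\kappa+2t.
\]

The third event, from \eqref{eq:hw}, is $\|g\|^2\lesssim\tr D+\|V_0\|t$.

Now let $V=V(\gamma)$ and $\Delta=X(\beta^0-\beta)$. Since $V\succeq I$,
\[
\tr(V^{-1}V_0)\le\tr(V^{-1}V')+\tr D,\qquad\|\Delta\|_{V^{-1}}^2\le2\|\Delta+g\|_{V^{-1}}^2+2\|g\|^2.
\]
Also $\det V_0\ge\det V'$. The formula for the KL divergence between Gaussians and Lemma~\ref{lem:kl} therefore give
\[
\KL(P_0\|Q)\le2\KL(P_g\|Q)+\tfrac12\tr D+\|g\|^2\le8\kappa B(P_g,Q)+\tfrac12\tr D+\|g\|^2.
\]
On the three events, which hold together with probability at least $1-\delta$, we conclude that
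\begin{equation}\label{eq:master}
\KL(\beta,\gamma)\le C_2\kappa\Bigl\{l(\beta,\gamma)-l(\beta^0,\gamma^0)+C_3k\log\frac{ep\kappa}k\Bigr\}+C(\tr D+\|V_0\|t)
\end{equation}
for all $k\ge1$ and $(\beta,\gamma)\in\Theta(k)$, with universal $C_2$ and $C_3$.

For Theorem~\ref{thm:main}, take $k=s$ and let $\kappa$ be the minimizer in \eqref{eq:main}, which is deterministic. The term $\|V_0\|\log3$ is absorbed because $\|V_0\|\le\kappa+\tr D$.

For Theorem~\ref{thm:pen}, take $k=\max(1,\|\hat\beta\|_0)$. The penalty at the truth is at most $\lambda s$, so $l(\hat\beta,\hat\gamma)-l(\beta^0,\gamma^0)\le\lambda s-\lambda\alpha(k-1)$. If $\lambda\alpha\ge C_3\log(ep\kappa)$, the expression in braces in \eqref{eq:master} is at most $\lambda s+\lambda\alpha\le2\lambda s$. The term $\|V_0\|\log3$ is absorbed as before.\qed

\section{Proofs of Theorems~\ref{thm:clusters} and \ref{thm:profile}}\label{app:clusters}

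Write $\Sigma=\hat\sigma^2V(\hat\gamma)$ and $\Sigma^0=\sigma^2V_0$, with blocks $\Sigma_i$ and $\Sigma_i^0$. For Theorem~\ref{thm:clusters}, set $\hat\sigma=\sigma$. Let $B$ be the Bhattacharyya divergence of the fit from the truth, and let $\varrho$ be the least number in $[1,\infty)$ with $\Sigma^0\preceq\varrho\Sigma$.

Apply Lemma~\ref{lem:union} to the true law for every integer $j\ge1$, with $\kappa=e^j$ and $t=j+\log(e/\delta)$. With probability at least $1-\delta$, every fit whose value of $l$ is at most that of the truth satisfies
\begin{equation}\label{eq:rho}
B\le C(r+s\log\varrho),\qquad\KL(\hat\beta,\hat\gamma,\hat\sigma^2)\le4\varrho B.
\end{equation}
The first inequality uses $j=\max(1,\lceil\log\varrho\rceil)$, and the second is Lemma~\ref{lem:kl}. It remains to bound $\varrho$ on this event.

\paragraph{Comparable Clusters}
Suppose $\varrho\ge e$, and let $i$ be a cluster in which $\varrho$ is attained. Put $S=\Supp(\hat\gamma)\cup\Supp(\gamma^0)$. Let $j$ be one of the clusters counted for $(i,S)$ in the definition of $m_K$, or of $m_K^+$ if the noise variance is estimated. Then $X_{iS}=TX_{jS}$ for a matrix $T$ with $\|T\|^2\le K$: map $X_{jS}v$ to $X_{iS}v$, and extend by zero on the orthogonal complement.

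Let $\rho_j\ge1$ be the least number with $\Sigma_j/\rho_j\preceq\Sigma_j^0\preceq\rho_j\Sigma_j$. We have
\begin{equation}\label{eq:sig}
\hat\sigma^2/\rho_j\le\sigma^2\le\rho_j\hat\sigma^2.
\end{equation}
This is trivial if $\hat\sigma=\sigma$. Otherwise $n_j>2s$, and it follows by testing against a nonzero vector orthogonal to the columns of $X_{jS}$.

Let $\Lambda=\diag(\sigma^2\gamma_S^0-\rho_j\hat\sigma^2\hat\gamma_S)$ and $\eta=\rho_j\hat\sigma^2-\sigma^2\ge0$. The relation $\Sigma_j^0\preceq\rho_j\Sigma_j$ says that $X_{jS}\Lambda X_{jS}^\top\preceq\eta I$. Conjugating by $T$ gives $X_{iS}\Lambda X_{iS}^\top\preceq K\eta I$. By \eqref{eq:sig} and $\Sigma_i\succeq\hat\sigma^2I$,
\[
\Sigma_i^0-\rho_j\Sigma_i\preceq(K-1)\eta I\preceq(K-1)(\rho_j-\rho_j^{-1})\Sigma_i.
\]
Hence $\varrho\le\rho_j\{1+2(K-1)\log\rho_j\}\le\rho_j^{2K}$.

By \eqref{eq:bh} and \eqref{eq:h}, each such cluster $j$ contributes at least $h(\rho_j)\ge cK^{-2}\log\varrho$ to $B$. On the other hand, \eqref{eq:rho} gives $B\le Cr\log\varrho$, since $s\le r$ and $\log\varrho\ge1$. The two bounds are incompatible once the number of such clusters exceeds a large enough multiple of $K^2r$. So $\varrho<e$, and \eqref{eq:rho} proves Theorem~\ref{thm:clusters} and Theorem~\ref{thm:profile}(a).

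\paragraph{Residual Degrees of Freedom}
Let $u=\log(\sigma^2/\hat\sigma^2)$ and $q=\sum_i(n_i-s)_+$. We have $\varrho\le\|V_0\|\max(1,e^u)$. The matrix $V(\hat\gamma)$ acts as the identity on a subspace of dimension at least $q$, and $V_0\succeq I$. So at least $q$ eigenvalues of $(\Sigma^0)^{-1}\Sigma$ are at most $e^{-u}$. If $u\ge1$, then \eqref{eq:h} and \eqref{eq:rho} give
\[
cqu\le B\le C(r+s\log\|V_0\|)u,
\]
which contradicts the assumption on $q$. Hence $\varrho\le e\|V_0\|$, and \eqref{eq:rho} proves Theorem~\ref{thm:profile}(b).\qed

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

It suffices to consider sets $S$ of size $\min(2s,p)$, of which there are at most $\binom ps^2\le e^{2r}$. For each $S$, the blocks $X_{iS}$ are distributed as $Z_i\Psi_{SS}^{1/2}$, with independent standard Gaussian matrices $Z_i$. By \citet[Theorem II.13]{DS}, the largest singular value of $Z_i$ exceeds $\sqrt{n_i}+\sqrt{2s}+u$ with probability at most $e^{-u^2/2}$. If $n_i\ge2s$, the smallest falls below $\sqrt{n_i}-\sqrt{2s}-u$ with at most the same probability.

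A union bound shows that, with probability at least $1-\delta/2$, we have $X_{iS}^\top X_{iS}\preceq C(\max_jn_j+r+\log m)\Psi_{SS}$ for all $i$ and $S$. If $n_j\ge n'\ge8s$, taking $u=\sqrt{n_j}/4$ shows that $X_{jS}^\top X_{jS}\succeq n'\Psi_{SS}/16$ with probability at least $1-e^{-1/4}>1/5$. By Chernoff's bound, this holds for at least $m'/10$ of these clusters, except with probability $e^{-m'/40}$. Since $e^{2r-m'/40}\le\delta/2$, a union bound over $S$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $\sigma=1$ and write $\varphi(v)=v-1-\log v$. We bound the risk under a prior. Predictors not used in a construction have zero true coefficients. In parts (a) and (b), they are supported on additional clusters.

\paragraph{A Testing Bound}
Form $s$ groups of $q=\lfloor p/s\rfloor\ge32$ predictors. In group $j$, one predictor $k_j$ is active, chosen uniformly and independently. Suppose the data split into independent pieces, where piece $j$ has law $Q_{k_j}$ and any remaining piece does not depend on the indices. Suppose also that some law $Q$ satisfies $\int(dQ_k/dQ)^2\,dQ\le q/16$ for all $k$.

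Let $\hat S_j$ be the set of predictors selected in group $j$, and let $\Pr_Q$ denote probability when the law of piece $j$ is replaced by $Q$. The Cauchy--Schwarz inequality gives
\[
\Pr[\hat S_j=\{k_j\}]\le\frac1q\Bigl(\frac{q^2}{16}\Bigr)^{1/2}\Bigl(\sum_k{\Pr}_Q[\hat S_j=\{k\}]\Bigr)^{1/2}\le\frac14.
\]
Call group $j$ \emph{missed} if $|\hat S_j|\le1$ and $k_j\notin\hat S_j$. A sparse estimator has $|\hat S_j|\le1$ in at least $s/2$ groups, so it misses at least $s/4$ groups on average.

\paragraph{Part (c)}
Let $X_i=I_p/\sqrt m$, $\gamma^0=0$ and $\beta_{k_j}^0=b$, with $b^2=\log(q/16)$. The columns of $X$ are orthonormal. The testing bound applies to the groups of coordinates of $X^\top y$, with $Q=\N(0,I)$ and second moment $e^{b^2}$. These coordinates are independent under both the truth and the fit, so each missed group contributes at least $b^2/2$ to the divergence. The risk is at least $sb^2/8\gtrsim s\log(ep/s)$.

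\paragraph{Part (b)}
Let $u=\lfloor2\log(q/16)/\log\kappa\rfloor$, which is at least one by the assumption on $p$. Give each group its own $qu$ clusters of size one, divided into $q$ batches of size $u$. Predictor $k$ of the group equals one on all of the group's batches except the $k$th, and it is zero elsewhere. Set $\gamma_{k_j}^0=\kappa-1$, so that $\|V_0\|=\kappa$, and for now set $\beta^0=0$.

With $Q=\N(0,\kappa I)$, we have $dQ_k/dQ\le\kappa^{u/2}\le q/16$, so the testing bound applies. To respect the nesting of supports, change each $\beta_{k_j}^0$ to a small nonzero number. This moves the law of $y$ arbitrarily little in total variation, so every sparse estimator still misses at least $s/5$ groups on average.

A missed group has a batch with true variance $\kappa$ and fitted variance one, which contributes at least $u\varphi(\kappa)/2\gtrsim u\kappa$. Since $u\gtrsim\log(ep/s)/\log\kappa$, the claim follows.

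\paragraph{Part (a)}
The prior in part (c) is supported on $\mathcal C(s)$ and gives the term $s\log(ep/s)$. We may take the worse of two designs, so it remains to prove the bound $cs\bar\gamma$ for $\bar\gamma\ge1$. The idea is to use a fixed effect to conceal the direction of a random effect.

Take $J=\lfloor s/2\rfloor$ clusters of size three, each with its own predictors. These are the coordinate vectors $e_1,e_2,e_3$ and, in each plane $e_a^\perp$, a set of $\lceil C'\sqrt{\bar\gamma}\rceil$ equally spaced unit vectors. Here $C'$ is a large universal constant, and the assumption on $p$ leaves room for all these predictors.

Independently in each cluster, draw $a$ uniformly from $\{1,2,3\}$ and then draw $\xi\sim\N(0,\bar\gamma(I-e_ae_a^\top))$. Give predictor $e_a$ the random effect variance $\bar\gamma$ and a tiny nonzero fixed effect. If $\|\xi\|\le4\sqrt{\bar\gamma}$, also give the fixed effect $\|\xi\|$ to the listed unit vector in $e_a^\perp$ closest to $\xi/\|\xi\|$. This prior is supported on $\mathcal C(s)$.

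Except with probability $e^{-8}$, the cluster mean is within $10^{-3}$ of $\xi$. If the mean were exactly $\xi$, the response given $a$ would have law $\N(0,(1+\bar\gamma)I)$, whatever the value of $a$. Its actual law given $a$ is within total variation distance $e^{-8}+10^{-3}/\sqrt{2\pi}<10^{-3}$ of this one.

Suppose the estimator selects at most two predictors in cluster $j$. Choose a unit vector $v$ orthogonal to them and an index $\hat a_j$ with $v_{\hat a_j}^2\ge1/3$. If it selects more than two, put $\hat a_j=0$. For $s\ge4$, at least $J-\lfloor s/3\rfloor\ge s/9$ clusters have $\hat a_j\ne0$. Write $a_j$ for the index drawn in cluster $j$. The total variation bound gives
\[
\sum_j\Pr[\hat a_j=a_j]\ge\sum_j\Bigl(\frac13\Pr[\hat a_j\ne0]-2\cdot10^{-3}\Bigr)\ge\frac s{27}-\frac s{1000}\ge\frac s{30}.
\]
When $\hat a_j=a_j$, the fitted variance along $v$ is one and the true variance is at least $1+\bar\gamma/3$. Marginalizing to that direction shows that the cluster contributes at least $\varphi(1+\bar\gamma/3)/2\gtrsim\bar\gamma$. The divergence is additive over clusters, so the risk is at least $cs\bar\gamma$.\qed

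\begin{thebibliography}{99}
\bibitem[Barron and Cover(1991)]{BC} Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory} 37, 1034--1054.
\bibitem[Chen et~al.(2026)]{CWY} Chen, Y., Wang, Y. and Yu, G. (2026). Moment-based selection of multiresponse linear mixed-effects models. arXiv:2607.01971.
\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366. North-Holland.
\bibitem[Dicker and Erdogdu(2017)]{DE} Dicker, L. H. and Erdogdu, M. A. (2017). Flexible results for quadratic forms with applications to variance components estimation. \emph{Annals of Statistics} 45, 386--414.
\bibitem[Fan and Li(2012)]{FL} Fan, Y. and Li, R. (2012). Variable selection in linear mixed effects models. \emph{Annals of Statistics} 40, 2043--2068.
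\bibitem[Gendre(2008)]{Gendre} Gendre, X. (2008). Simultaneous estimation of the mean and the variance in heteroscedastic Gaussian regression. \emph{Electronic Journal of Statistics} 2, 1345--1372.
\bibitem[Jeong and Ghosal(2021)]{JG} Jeong, S. and Ghosal, S. (2021). Unified Bayesian theory of sparse linear regression with nuisance parameters. \emph{Electronic Journal of Statistics} 15, 3040--3111.
\bibitem[Nash(1950)]{Nash} Nash, J. F. (1950). The bargaining problem. \emph{Econometrica} 18, 155--162.
\bibitem[Raskutti et~al.(2011)]{RWY} Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Transactions on Information Theory} 57, 6976--6994.
\bibitem[Rudelson and Vershynin(2013)]{RV} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18(82), 1--9.
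\bibitem[Schelldorfer et~al.(2011)]{SBG} Schelldorfer, J., B\"uhlmann, P. and van de Geer, S. (2011). Estimation for high-dimensional linear mixed-effects models using $\ell_1$-penalization. \emph{Scandinavian Journal of Statistics} 38, 197--214.
\bibitem[Spokoiny(2012)]{Spokoiny} Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Annals of Statistics} 40, 2877--2909.
\bibitem[Thompson et~al.(2025)]{TWW} Thompson, R., Wand, M. P. and Wang, J. J. J. (2025). Scalable subset selection in linear mixed models. arXiv:2506.20425.
\bibitem[van de Geer(2000)]{vdG} van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.
\bibitem[Yue et~al.(2024)]{YLS} Yue, K., Lila, E. and Shojaie, A. (2024). Inference for heterogeneous graphical models using doubly high-dimensional linear-mixed models. arXiv:2403.10034.
\bibitem[Zhang(2006)]{Zhang} Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Annals of Statistics} 34, 2180--2210.
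\end{thebibliography}

\end{document}
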